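# THE LIMITS OF METRIC CONDITIONS FOR IDENTIFICATION FROM TEXT PRESENTATIONS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A grammar inference algorithm reads growing samples of an unknown language and must eventually settle on a correct grammar from a given class [1]. With positive examples only, this is possible for some classes and impossible for others. One would like to tell them apart by looking at how the languages of a class lie with respect to one another.

Wharton [2] gave weights to strings, so that each language has a norm and each pair of languages a distance. As reported in [3], he proved that an acceptable class is identifiable if its languages can be approached only from outside. Le Thanh Hai and Nguyen Quang Minh [3] introduced the *effective metrics* and weakened the hypothesis: it is enough that no language be approached from underside, that is, by languages of no greater norm. They also stated a necessary and sufficient condition for classes with decidable equivalence. All these conditions depend only on norms and distances. We call such conditions *metric*.

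This paper determines how far metric conditions can be improved. For effective metrics over an alphabet of at least two letters, we prove the following.

- No metric condition is both necessary and sufficient, even for classes of linear context-free grammars with decidable equivalence.
- The weakest sufficient metric condition is $\Pi^1_1$-complete.
- Every sufficient metric condition with a $\Sigma^1_1$ definition can be strictly weakened, in an effective way, to another such condition. This applies to the sufficient conditions of [2] and [3].

The closest earlier result is Angluin's [4]. She characterized identifiability by the effective enumerability of finite tell-tale sets, and showed that their mere existence is not sufficient. That example refutes one metric condition, whereas our first result excludes them all. For topological characterizations that place no computability requirement on the algorithm, see [5], [6]. Beros [7] located the usual learning criteria in the arithmetical hierarchy; by our second result, the best metric criterion lies outside it. Jain, Martin and Stephan [8] characterized the automatic classes all of whose first-order definable translations are learnable. Our transformations preserve distances and need not be computable.

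Section 2 describes the model of identification. Section 3 defines isometric classes and metric conditions.

In section 4 countable structures are coded by classes of linear grammars. The coding of elements by sequences modulo eventual agreement, and of edges by interleaving two sequences, is due to Laskowski and Ulrich [9]. We also use the coding of computations by Baker and Book [10].

Section 5 contains the main construction and the theorems. It uses Harrison's orderings [13]. It also uses a device from the work of Downey et al. [11] and Turetsky [12] on computable categoricity: a distinguished element is kept two labels ahead of others, and advances only when a prospective copy has caught up. In our construction the copy may change its distinguished element, but only by descending in an ordering.

## 2. A MODEL FOR IDENTIFICATION FROM TEXT

Throughout, $T$ is a finite alphabet containing two distinct letters $a,b$, and $\mathbb N=\{0,1,\dots\}$. The halting problem is denoted by $K$. *K-computable* and *K-enumerable* mean computable and recursively enumerable with oracle $K$. A set of numbers is $\Sigma^1_1$ if it is defined by an existential function quantifier followed by an arithmetical formula. It is $\Pi^1_1$ if its complement is $\Sigma^1_1$.

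**Definition 2.1:** An *acceptable class* is a computable sequence $\Gamma=\langle G_0,G_1,\dots\rangle$ of grammars for non-empty subsets of $T^+$, such that $x\in L(G_i)$ is decidable from $x$ and $i$. A program for this decision is an *index* of $\Gamma$. We put $L(\Gamma)=\{L(G_i)\mid i\in\mathbb N\}$.

**Definition 2.2:** A *text* for $L$ is an infinite sequence of strings whose set of terms is $L$. The class $\Gamma$ is *identifiable* if there is an algorithm whose outputs on the initial segments of any text for any $L\in L(\Gamma)$ converge to a number $i$ with $L(G_i)=L$.

**Definition 2.3:** A number $m$ is a *tell-tale length* for $L$ in a class of languages if no proper subset of $L$ in the class contains all strings of $L$ of length at most $m$.

We use Angluin's theorem in the following form.

**Lemma 2.1:** An acceptable class $\Gamma$ is identifiable if and only if there is a $K$-computable function $\beta$ such that, for all $i$, $\beta(i)$ is a tell-tale length for $L(G_i)$ in $L(\Gamma)$.

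**Proof:** By [4, Theorem 1], $\Gamma$ is identifiable if and only if one can enumerate, uniformly in $i$, a finite set $D_i\subseteq L(G_i)$ such that no $L\in L(\Gamma)$ satisfies $D_i\subseteq L\subsetneq L(G_i)$. Given these sets, $K$ computes a bound on the lengths in $D_i$.

Conversely, write $\beta(i)=\lim_s\beta(i,s)$ with $\beta(i,s)$ computable. Enumerate into $D_i$ each string of $L(G_i)$ whose length is at most $\beta(i,s)$ for some $s$. This set is finite and has the required property. ∎

Thus identifiability is an arithmetical property of the index. It depends only on $L(\Gamma)$, since $K$ decides equality of languages given by decision procedures.

All languages in the classes we construct are infinite. For such classes it makes no difference whether the algorithm receives a sequence or only the sample set, since the size of the sample can serve as the clock in Angluin's algorithm.

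**Lemma 2.2:** If $L(\Gamma)$ is infinite, one can effectively select from $\Gamma$ an acceptable class *without repetitions*, in which each language of $L(\Gamma)$ occurs exactly once.

**Proof:** The set of $i$ such that $L(G_i)\ne L(G_j)$ for all $j<i$ is infinite and recursively enumerable. List the corresponding grammars. ∎

In a class without repetitions, equivalence of grammars is trivially decidable.

## 3. METRIC CONDITIONS ON CLASSES OF LANGUAGES

Let $\#_m(L)$ be the number of strings of length $m$ in $L$, and let $\oplus$ denote symmetric difference.

**Definition 3.1** ([3]): Give each string of length $m$ a positive rational weight $w_m$. Suppose that $T^+$ has total weight 1, and that each $w_m$ exceeds the total weight of all strings longer than $m$. Put
$$\|L\|=\sum_m \#_m(L)\,w_m,\qquad d(L,L')=\|L\oplus L'\|.$$
Then $d$ is an *effective metric*.

We fix an effective metric. As in [3, Theorem 4.2], norms are ordered as the sequences $\langle\#_1(L),\#_2(L),\dots\rangle$ are ordered lexicographically, because a first difference at length $m$ outweighs all later differences. In particular, two norms are equal exactly when these sequences are equal.

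**Definition 3.2:** An *isometry* between two classes of languages is a bijection that preserves norms and distances. Acceptable classes $\Gamma,\Delta$ are *isometric* if there is an isometry between $L(\Gamma)$ and $L(\Delta)$.

**Lemma 3.1:** A bijection $\iota$ is an isometry if and only if
$$\#_m(\iota L\cap\iota L')=\#_m(L\cap L')\quad\text{for all }L,L',m.$$
Isometries preserve inclusion and tell-tale lengths.

**Proof:** Preserving norms and distances means preserving all the numbers $\#_m(L)$ and $\#_m(L\oplus L')$. The first assertion follows from
$$\#_m(L\oplus L')=\#_m(L)+\#_m(L')-2\#_m(L\cap L').$$
For the second, $L'$ contains all strings of $L$ of length $m$ exactly when $\#_m(L\cap L')=\#_m(L)$. ∎

Hence isometry does not depend on which effective metric is fixed. Every length-preserving permutation of $T^+$ induces an isometry.

**Definition 3.3:** A *metric condition* is a property of acceptable classes that is shared by any two isometric classes. It is *sufficient* if it implies identifiability, and *necessary* if it follows from identifiability. It is $\Sigma^1_1$ if the indices of the classes satisfying it form a $\Sigma^1_1$ set.

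The conditions of [2] and [3] concern convergent sequences of distinct languages of the class. We take the limit to belong to the class, as the proofs in [3] do. By [3, Lemma 4.1], convergence means agreement up to greater and greater lengths. The conditions can therefore be put as follows. For each $L$ in the class there is an $m$ such that every other $L'$ in the class that agrees with $L$ up to length $m$ satisfies:

- (O) $L'\supseteq L$ (approach only from outside);
- (U) $\|L'\|>\|L\|$ (no approach from underside);
- (I) $L'\not\subseteq L$ (no approach from inside).

Each of the three is metric and arithmetical, hence $\Sigma^1_1$. Condition (I) says that every language of the class has a tell-tale length.

**Definition 3.4:** An acceptable class is *metrically identifiable* if every acceptable class isometric to it is identifiable.

This is a sufficient metric condition, and every sufficient metric condition implies it. It therefore marks the exact extent to which (U) can be weakened by metric means.

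## 4. THE CODING OF STRUCTURES BY LINEAR GRAMMARS

**Definition 4.1:** A *graded structure* $\mathfrak A$ consists of a countably infinite set $A$, binary relations $R_0,R_1,\dots$ on $A$, and a function $f:A\to\mathbb N$, the *grade*. Isomorphisms must preserve the relations and the grade.

A *statement* is an expression "$R_r(p,q)$" or "$f(p)>k$", with $r,p,q,k\in\mathbb N$. For a surjection $\nu:\mathbb N\to A$, these are *true* when $R_r(\nu p,\nu q)$ and $f(\nu p)>k$ hold, respectively.

**Definition 4.2:** A *presentation* of $\mathfrak A$ is a surjection $\nu:\mathbb N\to A$ whose set of true statements is $K$-enumerable. It is *bounded* if $f\circ\nu\le g$ for some $K$-computable function $g$. The structure is *standard* if $A=\mathbb N$ and the identity is a presentation.

A *name* is an eventually constant function $x:\mathbb N\to\mathbb N$ with $x(n)\le n$ for all $n$. Its final value is written $\bar x$. Names have finite descriptions, and every number is the final value of a name. For $j=1,2$ and $v\le n$ put
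$$[j,n,v]=a^v b^{\,4n+j-v},\qquad X_j(x)=\{[j,n,x(n)]\mid n\in\mathbb N\}.$$
The language $X_j(x)$ is regular, effectively in $x$.

Among the strings of $\{a,b\}^+$ whose length is divisible by 4, let $P$ be the set of palindromes and $Q$ the set of all the others. The language $Q$ is linear. For names $x,y$ and numbers $k,r$ define
$$\begin{aligned}
V(x)&=Q\cup X_1(x)\cup X_2(x),\\
U(x,k)&=V(x)-\{[1,k,x(k)]\},\\
E(r,x,y)&=Q\cup X_1(x)\cup X_2(y)\cup\{b^{4r+3}\}.
\end{aligned}$$
The four parts of the last union have different lengths modulo 4. The strings of $P$ and the strings $b^{4r+3}$ will be called *marks*.

**Definition 4.3:** For a standard structure $\mathfrak A$, the class $\Lambda(\mathfrak A)$ consists of the following languages:

- (a) all $V(x)$;
- (b) the $U(x,k)$ with $f(\bar x)>k$;
- (c) the $E(r,x,y)$ with $R_r(\bar x,\bar y)$;
- (d) all $U(x,k)\cup\{z\}$ and all $E(r,x,y)\cup\{z\}$ with $z\in P$, without restriction on $x,y,k,r$.

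The languages of type (d) do not depend on $\mathfrak A$. They will absorb wrong guesses about which statements are true.

**Lemma 4.1:** From a deterministic Turing machine $M$ one can compute a linear grammar that generates $Q$ if $M$ does not halt on the empty tape, and $Q\cup\{z\}$, for some $z\in P$, if it does.

**Proof:** Write configurations as words, and let $s$ be the initial one. With a new separator $\sharp$, consider all pairs
$$u=c_0\sharp c_1\sharp\cdots\sharp c_t,\qquad v=s\,\sharp d_1\sharp\cdots\sharp d_t\qquad(t\ge0),$$
where the $c_j$ are configurations, $d_{j+1}$ is the successor of $c_j$ for $j<t$, and $c_t$ is halting. These pairs are recognized by a finite transducer. Such a pair has $u=v$ exactly when $u$ is the halting computation from $s$.

Let $W$ be the set of the corresponding words $u*v^R$, where $*$ is a new letter and $R$ denotes reversal. This language is linear. A transition from state $p$ to state $q$ reading $(\xi,\zeta)$ gives the rule $p\to\xi q\zeta^R$, and a final state $q$ gives $q\to *$. The language $W$ contains exactly one palindrome if $M$ halts, and none otherwise.

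Let the morphism $\mu$ replace the letters by distinct words of $P$ of equal length. It is injective and $\mu(w)^R=\mu(w^R)$, so $\mu(w)$ is a palindrome exactly when $w$ is. Hence $Q\cup\mu(W)$ is the required language. ∎

**Lemma 4.2:** For a standard structure $\mathfrak A$ there is an acceptable class $\Gamma(\mathfrak A)$ of linear grammars without repetitions such that $L(\Gamma(\mathfrak A))=\Lambda(\mathfrak A)$. It can be computed from an oracle program enumerating the true statements of the identity presentation.

**Proof:** Grammars for types (a) and (d) can be listed directly.

A $K$-enumerable set is $\Sigma^0_2$. Thus for each statement $\varphi$ we can compute machines $M_{\varphi,0},M_{\varphi,1},\dots$ such that $\varphi$ is true if and only if at least one of them does not halt.

Let $Y$ be any $U(x,k)$ or $E(r,x,y)$, and let $\varphi$ be "$f(\bar x)>k$" or "$R_r(\bar x,\bar y)$", respectively. For each $s$, list a linear grammar for the union of $Y$ with the language that Lemma 4.1 gives for $M_{\varphi,s}$. This union is $Y$ if the machine does not halt, and is of type (d) otherwise. So exactly the languages of $\Lambda(\mathfrak A)$ are listed. Now apply Lemma 2.2. ∎

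**Lemma 4.3:** In $\Lambda(\mathfrak A)$:

(i) $4f(\bar x)$ is a tell-tale length for $V(x)$, and every tell-tale length for $V(x)$ is at least $f(\bar x)$;

(ii) for a language of type (b), (c) or (d), the greatest length of its marks (0 if it has none) is a tell-tale length.

**Proof:** (i) A subset of $V(x)$ in the class has no marks, so it is some $V(y)$, or some $U(y,k)$ of type (b). The inclusion $X_2(y)\subseteq X_2(x)$ gives $y=x$. The proper subsets are therefore exactly the $U(x,k)$ with $k<f(\bar x)$. Each lacks a single string, of length $4k+1$. Both assertions follow.

(ii) Let $L'\subseteq L$ belong to the class and contain the marks of $L$. Then $L'$ and $L$ have the same marks.

If $L-P=E(r,x,y)$, then $L'-P=E(r,x',y')$, and the inclusion gives $x'=x$ and $y'=y$.

If $L-P=U(x,k)$, then $L'$ has no string of length $4k+1$. So $L'-P=U(x',k)$, and the inclusion gives $x'=x$.

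In both cases $L'=L$. ∎

**Lemma 4.4:** If the standard structures $\mathfrak A,\mathfrak A'$ are isomorphic, then a length-preserving permutation of $T^+$ carries $\Lambda(\mathfrak A)$ onto $\Lambda(\mathfrak A')$.

**Proof:** Let $\theta$ be an isomorphism. For each $n$ choose a permutation $\theta_n$ of $\{0,\dots,n\}$ such that $\theta_n(v)=\theta(v)$ whenever $v\le n$ and $\theta(v)\le n$. Let $\pi$ send $[j,n,v]$ to $[j,n,\theta_n(v)]$ and fix all other strings.

For a name $x$ put $x'(n)=\theta_n(x(n))$. Then $x'$ is a name with final value $\theta(\bar x)$. The permutations $\theta_n^{-1}$ are related to $\theta^{-1}$ in the same way, so $x\mapsto x'$ permutes the names.

The map $\pi$ fixes every mark. It takes $V(x)$, $U(x,k)$, $E(r,x,y)$ to $V(x')$, $U(x',k)$, $E(r,x',y')$. Since $\theta$ is an isomorphism, $\pi$ carries each of the four types for $\mathfrak A$ onto the same type for $\mathfrak A'$. ∎

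**Lemma 4.5:** Let $\mathfrak A$ be standard.

(i) If every presentation of $\mathfrak A$ is bounded, then $\Gamma(\mathfrak A)$ is metrically identifiable.

(ii) $\Gamma(\mathfrak A)$ is identifiable if and only if the identity presentation is bounded.

**Proof:** Let $\Delta=\langle G_0,G_1,\dots\rangle$ be acceptable, let $\iota:L(\Delta)\to\Lambda(\mathfrak A)$ be an isometry, and put $L_i=\iota(L(G_i))$. By Lemma 3.1, the numbers $\#_m(L_i\cap L_j)$ are computable from $m,i,j$, even if $\iota$ is not computable. Observe that:

- $L_i$ contains a word of $P$ of length $4n$ exactly when $\#_{4n}(L_i)>\#_{4n}(Q)$;
- $b^{4r+3}\in L_i$ exactly when $\#_{4r+3}(L_i)=1$;
- $L_i-P$ has the form $U(x,k)$ exactly when $\#_{4k+1}(L_i)=0$.

So with oracle $K$ we can find the type of $L_i$, the lengths of its marks, and its parameter $k$ or $r$ if it has one.

Let $i_0<i_1<\cdots$ be the indices of type (a). Write $L_{i_p}=V(x_p)$ and put $\nu(p)=\bar x_p$. This is a surjection onto $\mathbb N$.

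We have $f(\nu p)>k$ if and only if some $L_j$ of type (b) with parameter $k$ is included in $L_{i_p}$. We have $R_r(\nu p,\nu q)$ if and only if some $L_j$ of type (c) with parameter $r$ satisfies
$$\#_{4n+1}(L_j\cap L_{i_p})=\#_{4n+2}(L_j\cap L_{i_q})=1\quad\text{for all }n,$$
since these equations say that $L_j=E(r,x_p,x_q)$. For given $j$, both tests are decidable with oracle $K$. Thus $\nu$ is a presentation.

Suppose that $f\circ\nu\le g$ with $g$ a $K$-computable function. By Lemma 4.3, $4g(p)$ is a tell-tale length for $L_{i_p}$, and $K$ computes tell-tale lengths for the other $L_i$ from the lengths of their marks. By Lemma 3.1 the same numbers are tell-tale lengths for the $L(G_i)$ in $L(\Delta)$. By Lemma 2.1, $\Delta$ is identifiable. This proves (i).

For (ii), take $\Delta=\Gamma(\mathfrak A)$ and let $\iota$ be the identity. Now $K$ can find $x_p$ by testing $L_{i_p}=V(x)$ for each name $x$. So $\nu$ is a $K$-computable surjection, and it is bounded exactly when the identity presentation is. If it is bounded, then $\Delta$ is identifiable as above. Conversely, a function $\beta$ as in Lemma 2.1 satisfies $\beta(i_p)\ge f(\nu p)$ by Lemma 4.3. ∎

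## 5. THE IDENTIFICATION OF ISOMETRIC CLASSES FROM TEXT PRESENTATIONS

In [3, Theorem 5.2], condition (I) is stated to be necessary and sufficient when equivalence is decidable. The algorithm given there tests inclusion, and with decidable inclusion the assertion is correct. With decidable equivalence alone it fails, as follows from Lemma 2.2 and Angluin's example [4] of a non-identifiable class with finite tell-tales. We first show that no other metric condition can take the place of (I).

Fix a $K$-enumerable set $J$ that is not $K$-computable, with a $K$-computable enumeration by finite sets $J_0\subseteq J_1\subseteq\cdots$. Let $t(u)$ be the least $s$ with $u\in J_s$, and let $t(u)=0$ if $u\notin J$. Define two grades on $\mathbb N^3$:
$$f(u,j,j')=j,\qquad f'(u,j,j')=\begin{cases}t(u)&\text{if }j=j'=0,\\ j&\text{otherwise.}\end{cases}$$
They have three properties.

- (F1) Some permutation $\theta$ of $\mathbb N^3$ preserves the first coordinate and satisfies $f'\circ\theta=f$. Indeed, for fixed $u$, both grades take every value infinitely often.
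- (F2) The grade $f$ is computable, whereas $f'$ has no $K$-computable bound. Such a bound $g$ would give $u\in J\iff u\in J_{g(u,0,0)}$.
- (F3) Let $f'_s(u,j,j')$ be $f'(u,j,j')$ if $u\in J_s$, and $j$ otherwise. These functions are uniformly $K$-computable, are non-decreasing in $s$, and converge to $f'$.

The universes of the structures below are identified with $\mathbb N$ by computable bijections.

**Theorem 5.1:** Over any alphabet of at least two letters there are acceptable classes $\Gamma,\Gamma'$ of linear grammars without repetitions such that:

(i) a length-preserving permutation of $T^+$ carries $L(\Gamma)$ onto $L(\Gamma')$;

(ii) $\Gamma$ is identifiable and has decidable inclusion;

(iii) $\Gamma'$ is not identifiable.

Hence no metric condition is necessary and sufficient, even among classes of linear grammars with decidable equivalence.

**Proof:** Let $\mathfrak A,\mathfrak A'$ have universe $\mathbb N^3$, empty relations, and grades $f,f'$. They are standard by (F2) and (F3), and isomorphic by (F1). Lemma 4.4 gives the permutation. By (F2) and Lemma 4.5(ii), $\Gamma(\mathfrak A)$ is identifiable and $\Gamma'=\Gamma(\mathfrak A')$ is not.

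Since $f$ is computable, the languages of $\Lambda(\mathfrak A)$ can also be listed directly in the form $Q\cup Y$, where $Y$ is disjoint from $Q$ and is given by a finite automaton. Let $\Gamma$ be this list, with repetitions removed. Inclusion in $\Gamma$ reduces to inclusion of regular languages. ∎

We turn to conditions that are only sufficient. We need a class all of whose isometric copies are identifiable when a given ordering is well-founded, but which has a non-identifiable copy otherwise.

We use the following standard consequence of Harrison's theorem [13]; see also [14]. Here $\eta$ is the order type of the rationals, $\omega_1^{CK}$ is the least non-computable ordinal, and $H\cdot\tau$ consists of copies of $H$ arranged in order type $\tau$.

**Lemma 5.1:** For every $\Pi^1_1$ set $Z$ there are uniformly computable linear orderings $H_e$, with universe $\mathbb N$ and least element 0, such that $H_e$ is a well-ordering if $e\in Z$, and has type $\omega_1^{CK}\cdot(1+\eta)$ if $e\notin Z$. In the second case, $H_e\cdot\tau\cong H_e$ for every countable ordering $\tau$ with a least element.

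**Proof:** Take uniformly computable trees that are well-founded exactly for $e\in Z$. Form their levelwise products with a fixed computable tree that has a path but no hyperarithmetical path. Let $B_e$ be the Kleene–Brouwer ordering of the product.

If $e\in Z$, then $B_e$ is a well-ordering. Otherwise it has a descending sequence but no hyperarithmetical one. In that case Harrison's theorem says that $1+B_e$ has type $\omega_1^{CK}\cdot(1+\eta)+\alpha$ for some $\alpha<\omega_1^{CK}$.

If $\tau$ is countable and has a least element, then $(1+\eta)\cdot\tau$ is countable and dense, with a least and no greatest element. So it has type $1+\eta$. Since also $\alpha+\omega_1^{CK}=\omega_1^{CK}$, the orderings $H_e=(1+B_e)\cdot\omega$ have all the required properties. ∎

From now on the relations $R_r$ are an effective list of the symbols
$$\prec,\qquad S_u\ \ (u\in\mathbb N),\qquad C_{i,n,k}\ \ (i,n,k\in\mathbb N).$$
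Let $M_0,M_1,\dots$ be the standard list of all $K$-enumerable sets of statements. The following algorithm treats $M_i$ as a presentation and tries to bound its grade.

**Algorithm 5.1:** The input is $i$ and the oracle is $K$. Round $n=0,1,\dots$ has two steps.

(i) For each $p\le n$, wait for a statement $S_u(p,p)$ to appear in $M_i$. Let $u_p$ be the subscript of the first one. Put $F_n=\{p\le n\mid u_p\le n\}$.

(ii) Search, by dovetailing, for a number $h_n$ and a function $g_n:F_n\to\mathbb N$ with these properties:

- (1) $M_i$ contains $C_{i,n,0}(h_n,h_n)$, and contains $C_{i,n,g_n(p)}(h_n,p)$ for all $p\in F_n$;
- (2) no statement "$f(p)>g_n(p)$" with $p\in F_n$ appears in the first $n$ steps of the enumeration of $M_i$;
- (3) if $n>0$, then either $M_i$ contains $h_n\prec h_{n-1}$, or else $h_n=h_{n-1}$ and $g_n$ extends $g_{n-1}$.

Let $c_i\in\mathbb N\cup\{\infty\}$ be the number of completed rounds, and let $c_{i,s}$ be the number completed within $s$ steps.

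One may read $C_{i,n,k}(h,p)$ as "in round $n$, the element $h$ certifies that $p$ has grade at most $k$". By (3), a bound can be withdrawn only by passing to a smaller certifying element. The numbers $c_i$ depend only on the sets $M_i$, so they can be used in defining structures without circularity.

**Definition 5.1:** Let $H$ be a computable linear ordering with universe $\mathbb N$ and least element 0.

The universe of $\mathfrak A(H)$ is the disjoint union of $\mathbb N^3$ and of orderings $O_0,O_1,\dots$, each a copy of $H\cdot2$. Let $m_i$ be the least element of the upper copy of $H$ in $O_i$. The grade is $f$ on $\mathbb N^3$ and 0 elsewhere. Put $\sigma(u,j,j')=u$, and $\sigma=0$ on every $O_i$. The relations are as follows.

- $S_u(\alpha,\alpha')$ holds if $\alpha=\alpha'$ and $\sigma(\alpha)=u$.
- $\alpha\prec\alpha'$ holds if both lie in the same $O_i$ and $\alpha$ precedes $\alpha'$ there.
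- $C_{i,n,k}(\gamma,\alpha)$ holds if $\gamma\in O_i$, $\sigma(\alpha)\le n\le c_i$, and
$$n+2\le c_i,\quad\text{or}\quad m_i\prec\gamma,\quad\text{or}\quad\big(\gamma=m_i\text{ and }f(\alpha)\le k\big).\tag{4}$$

The structure $\mathfrak A'(H)$ is defined in the same way, with the same numbers $c_i$, after three changes.

- The grade $f'$ replaces $f$, also in (4).
- Each $O_i$ is a copy of $H\cdot(1+\omega^*)$. It consists of a bottom copy of $H$, followed by copies numbered $\dots,2,1,0$.
- The element $m_i$ is the least element of copy number $|J\cap\{0,\dots,c_i\}|$ if $c_i$ is finite, and of copy number 0 otherwise.

The elements $m_i$ are not named in either structure. When $c_i=\infty$, the first alternative of (4) always holds, and the relations do not depend on $m_i$.

**Lemma 5.2:** The structures $\mathfrak A(H)$ and $\mathfrak A'(H)$ are standard, uniformly in an index of $H$.

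**Proof:** The relations $\prec$ and $S_u$ are computable, and the grades are covered by (F2) and (F3). It remains to enumerate the relations $C_{i,n,k}$.

Define their versions at stage $s$ by using $c_{i,s}$ in place of $c_i$. For $\mathfrak A'(H)$, also use $f'_s$ in place of $f'$, and place $m_i$ at the least element of copy number
$$d_s=|J_s\cap\{0,\dots,c_{i,s}\}|.$$
These versions are uniformly $K$-computable.

For fixed $i,n,k,\gamma,\alpha$, the version at stage $s$ is correct for all large $s$. If $c_i$ is finite, this is because all the data involved settle. If $c_i=\infty$, it is because eventually $n+2\le c_{i,s}$. So it suffices to show that an instance that holds at stage $s$ also holds at stage $s+1$.

For $\mathfrak A(H)$ this is clear, since $c_{i,s}$ does not decrease.

For $\mathfrak A'(H)$, the inequalities $\sigma(\alpha)\le n\le c_{i,s}$ and the first alternative of (4) persist for the same reason. The second alternative persists because $d_s$ does not decrease, so that $m_i$ can only move down. Suppose that the third alternative holds at stage $s$.

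If $d_{s+1}>d_s$, the second alternative holds at stage $s+1$.

If $d_{s+1}=d_s$, no number $u\le c_{i,s}$ enters $J$ at stage $s+1$. As $\sigma(\alpha)\le c_{i,s}$, the approximate grade of $\alpha$ is unchanged, and the third alternative still holds. ∎

**Lemma 5.3:** If $H$ is a well-ordering, then every presentation of $\mathfrak A(H)$ is bounded.

**Proof:** Let $\nu$ be a presentation, and let $M_i$ be its set of true statements. Run Algorithm 5.1 on $i$. Step (i) always ends, with $u_p=\sigma(\nu p)$.

First we prove that $c_i=\infty$. Assume that $c_i=c$ is finite, so that round $c$ is started and never completed. Choose $h$ with $\nu h=m_i$, and put $g(p)=f(\nu p)$ for $p\in F_c$. The pair $(h,g)$ satisfies (1) for $n=c$, by the third alternative of (4). It satisfies (2) because $M_i$ contains only true statements. If $c=0$, the search succeeds, a contradiction.

Let $c>0$. Round $c-1$ was completed, so $C_{i,c-1,0}(\nu h_{c-1},\nu h_{c-1})$ holds. The first alternative of (4) fails for $n=c-1$. This leaves two cases.

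If $m_i\prec\nu h_{c-1}$, then $(h,g)$ also satisfies (3).

If $\nu h_{c-1}=m_i$, then the statements in (1) for round $c-1$ can be true only by the third alternative of (4). Hence $f(\nu p)\le g_{c-1}(p)$ for all $p\in F_{c-1}$. Extend $g_{c-1}$ to a function $\tilde g$ on $F_c$ by the values of $g$. Then $\tilde g\ge f\circ\nu$ on $F_c$, and the pair $(h_{c-1},\tilde g)$ satisfies (1), (2) and (3).

In both cases round $c$ is completed, a contradiction. Thus $c_i=\infty$.

By (1), every $\nu h_n$ lies in $O_i$, which is well-ordered. By (3), the sequence $\nu h_n$ never increases, and it decreases whenever the first alternative of (3) holds. So there is an $n_0$ such that $g_n$ extends $g_{n-1}$ for all $n>n_0$.

The sets $F_n$ exhaust $\mathbb N$. Hence $g_\infty=\bigcup_{n\ge n_0}g_n$ is a total function, and it is $K$-computable because $n_0$ is a fixed number. By (2), no statement "$f(p)>g_\infty(p)$" ever appears in $M_i$. Since $M_i$ contains all true statements, $f\circ\nu\le g_\infty$. ∎

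**Lemma 5.4:** If $H$ has type $\omega_1^{CK}\cdot(1+\eta)$, then $\mathfrak A(H)\cong\mathfrak A'(H)$.

**Proof:** Split $O_i$ into the part below $m_i$ and the part from $m_i$ upwards. In $\mathfrak A(H)$ both parts are copies of $H$. In $\mathfrak A'(H)$ they have types $H\cdot(1+\omega^*)$ and $H\cdot(d+1)$ for some $d\in\mathbb N$. These are isomorphic to $H$, as in Lemma 5.1. So the two versions of $O_i$ are isomorphic by a map that matches the two versions of $m_i$.

Combine these maps with the permutation $\theta$ of (F1). The resulting bijection preserves the grade, $\sigma$, $\prec$, each $O_i$ and each $m_i$. The numbers $c_i$ are common to both structures, so it also preserves each $C_{i,n,k}$. ∎

**Theorem 5.2:** Let the alphabet have at least two letters, and let $Z$ be a $\Pi^1_1$ set. From $e$ one can compute acceptable classes $\Gamma_e,\Gamma'_e$ of linear grammars without repetitions such that:

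(i) $\Gamma_e$ is identifiable and $\Gamma'_e$ is not;

(ii) if $e\in Z$, then $\Gamma_e$ is metrically identifiable;

(iii) if $e\notin Z$, then a length-preserving permutation of $T^+$ carries $L(\Gamma_e)$ onto $L(\Gamma'_e)$.

**Proof:** Take the orderings $H_e$ of Lemma 5.1. By Lemmas 5.2 and 4.2 we can compute
$$\Gamma_e=\Gamma(\mathfrak A(H_e)),\qquad \Gamma'_e=\Gamma(\mathfrak A'(H_e)).$$
Part (i) follows from (F2) and Lemma 4.5(ii). Part (ii) follows from Lemmas 5.3 and 4.5(i). Part (iii) follows from Lemmas 5.4 and 4.4. ∎

**Theorem 5.3:** For effective metrics over an alphabet of at least two letters:

(i) The set of indices of metrically identifiable classes is $\Pi^1_1$-complete. It is $\Pi^1_1$-hard already for identifiable classes of linear grammars without repetitions.

(ii) From a $\Sigma^1_1$ definition of a sufficient metric condition $\Phi$, one can compute a metrically identifiable class $\Gamma$ of linear grammars that does not satisfy $\Phi$. The condition "$\Phi$ holds, or the class is isometric to $\Gamma$" is then a sufficient $\Sigma^1_1$ metric condition strictly weaker than $\Phi$.

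**Proof:** (i) By Lemma 3.1, two acceptable classes with languages $L_i$ and $L'_i$ are isometric exactly when there is a function $\rho:\mathbb N\to\mathbb N$ such that every $L'_k$ equals some $L'_{\rho(i)}$ and
$$\#_m(L_i\cap L_j)=\#_m(L'_{\rho(i)}\cap L'_{\rho(j)})\quad\text{for all }i,j,m.$$
These equations also ensure that $L_i\mapsto L'_{\rho(i)}$ is well defined and injective. So isometry is $\Sigma^1_1$. Being an index and being identifiable are arithmetical. Therefore "every isometric acceptable class is identifiable" is $\Pi^1_1$.

By Theorem 5.2, $\Gamma_e$ is metrically identifiable if and only if $e\in Z$. This gives hardness.

(ii) Let $Z_0,Z_1,\dots$ be the standard list of $\Pi^1_1$ sets, and apply Theorem 5.2 to $Z=\{e\mid e\in Z_e\}$. From the definition of $\Phi$ we compute a number $q$ with
$$Z_q=\{e\mid \Gamma_e\text{ does not satisfy }\Phi\}.$$

Assume that $\Gamma_q$ satisfies $\Phi$. Then $q\notin Z$, so $\Gamma'_q$ is isometric to $\Gamma_q$ and satisfies $\Phi$ too. But $\Gamma'_q$ is not identifiable, which contradicts the sufficiency of $\Phi$.

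Hence $\Gamma=\Gamma_q$ does not satisfy $\Phi$. Then $q\in Z$, and $\Gamma$ is metrically identifiable. The new condition is therefore sufficient and strictly weaker than $\Phi$. It is metric, and it is $\Sigma^1_1$ because isometry is. ∎

**Remark:** Theorem 5.1 is sharp in two respects.

"Linear" cannot be replaced by "regular". When inclusion is decidable, $K$ decides whether a given number is a tell-tale length. By Lemma 2.1, the metric condition (I) is then necessary and sufficient.

Two letters cannot be replaced by one. Over one letter an effective norm determines its language, so isometric classes contain the same languages.

## 6. CONCLUSION

Over at least two letters, the norms and distances of an effective metric do not determine whether a class of linear grammars can be identified from text. The classes for which they guarantee identification form a $\Pi^1_1$-complete set, although identifiability itself is arithmetical. The step from Wharton's condition to that of [3] can therefore be followed by further strict improvements without end, and no $\Sigma^1_1$ condition is the last.

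The classes used here are built by coding computations, and we make no claim about particular families arising in applications. Theorem 5.1 holds for any weights that depend only on length, since its isometry comes from a length-preserving permutation. It does not extend to arbitrary weights: if the $i$-th string has weight $2\cdot3^{-i}$ for $i\ge1$, the norm determines the language.

## Summary

Conditions for identification in the limit from text that depend only on the norms and distances of an effective weighted metric are studied, over alphabets of at least two letters. Two acceptable classes of linear grammars with decidable equivalence are constructed that differ by a length-preserving permutation of strings, although only one is identifiable. Hence no such condition is necessary and sufficient. The weakest sufficient condition of this kind is shown to be $\Pi^1_1$-complete, and every sufficient one with a $\Sigma^1_1$ definition can be effectively and strictly weakened.
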